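\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\title{Geometry of channel outputs: capacity and dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information geometry describes the channel capacity as the longest Kullback--Leibler distance from a mixture family to one particular exponential family. We ask how short the longest distance from the outputs of a channel can be made when every $k$-dimensional model with a continuous estimator is allowed. For a finite classical channel with $N$ input letters, a convex program gives this ``width'' to within $O(\log\log N)$ nats. For $n$ uses of a discrete memoryless channel of capacity $C$ and $k=e^{n\kappa}$ parameters, the width per use tends to $\max\{C-\kappa,0\}$. Thus the capacity is the growth rate of the number of real parameters that the outputs require. For finite-dimensional quantum channels we prove bounds that determine the limit at all rates for classical-quantum and dephasing channels, and for every channel when $\kappa$ is at least the logarithm of the input dimension. For the qubit dephasing channel the limit starts at the classical capacity, has a plateau at the quantum capacity, and reaches zero when $\kappa$ is the entanglement-assisted capacity.
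\end{abstract}

\tableofcontents

\section{Introduction}

Shannon's capacity of a channel $(\Omega_1,r(y|x),\Omega_2)$ with finite alphabets is
\[
C:=\max_{P} I\bigl(P(x)\,r(y|x)\bigr),
\]
where $P$ ranges over the input distributions and $I$ is the mutual information. Toyota \cite{Toyota} read this formula as the longest distance
\begin{equation}\label{eq:longest}
L(M,E):=\sup_{p\in M}\ \inf_{q\in E}D(p\|q)
\end{equation}
from a mixture family $M$ to an exponential family $E$, and proposed to reach a farthest point by running the em-algorithm backward. Hayashi \cite{Hayashi} proved that the backward step exists under conditions that include Toyota's case, and developed (\ref{eq:longest}) as the reverse em-problem. When $M$ is the whole simplex, (\ref{eq:longest}) is a problem of Ay \cite{Ay}.

In these works $E$ is given, and the capacity arises from a special choice of the pair $(M,E)$. Our purpose is to show that capacity also governs the longest distance when the model is chosen freely and only its dimension is prescribed. Let $M$ be the set of all outputs of a channel. Its \emph{width} $w_k(M)$ is the infimum of $\max_{p\in M}D(p\|\Pi(p))$ over the continuous maps $\Pi$ that factor through a space of dimension at most $k$. Every $k$-dimensional exponential family satisfies $L(M,E)\ge w_k(M)$.

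For every finite classical channel with $N$ input letters, we prove that
\[
w_k(M)=\inf_q\max_x\sum_y r(y|x)\log^+\frac{r(y|x)}{(k+1)q(y)}+O\bigl(\log\log(3N)\bigr),
\]
with an absolute implied constant (Theorem \ref{thm:classical}). For the output set $M_n$ of $n$ uses of a discrete memoryless channel, this gives
\[
\lim_{n\to\infty}\frac1n\,w_{\lfloor e^{n\kappa}\rfloor}(M_n)=\max\{C-\kappa,0\}.
\]
Moreover, for each fixed $\varepsilon>0$, the least dimension at which the width is at most $\varepsilon$ is $e^{nC+o(n)}$ (Theorem \ref{thm:memoryless}).

Quantum channels behave differently, because an exponential increase in the number of parameters may gain nothing. We prove lower and upper bounds for every finite-dimensional quantum channel (Theorem \ref{thm:quantum}). They coincide at all rates for classical-quantum channels and for dephasing channels. They also coincide for every channel when $\kappa$ is at least the logarithm of the input dimension (Corollary \ref{cor:quantum}). For example, let $C,Q,C_E$ be the classical, quantum and entanglement-assisted capacities of a qubit dephasing channel. Then the limit above becomes
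\begin{equation}\label{eq:three}
\begin{cases}
C-\kappa, & 0<\kappa\le C-Q,\\
Q, & C-Q\le\kappa\le C,\\
C_E-\kappa, & C\le\kappa\le C_E,\\
0,& C_E\le\kappa .
\end{cases}
\end{equation}
All three capacities appear, although the definition of the width mentions neither codes nor a reference system.

Several earlier results are close to ours. Rauh \cite[Theorem 28]{Rauh} proved $L(M,E)\ge\log\frac{N}{k+1}$ for the whole simplex on $N$ points and a $k$-dimensional exponential family. This concerns the noiseless channel and flat models. Channel resolvability \cite{HV} and identification \cite{AD} show that the classical output set has covering and packing numbers of order $\exp(e^{nC+o(n)})$ in total variation. For quantum identification, Hayden and Winter \cite{HW} found the role of mutual information at inputs with positive coherent information, and a minimum of these two quantities occurs in \cite{HP}. Singh \cite{Singh1,Singh2} estimated covering numbers of quantum output sets by Gaussian widths, and proved that $C_E$ is a strong converse bound for identification. These results concern codes, coverings and packings. They do not address continuous models, nor the trade-off between dimension and a divergence proportional to $n$. Widths defined through continuous maps go back to Alexandrov and Urysohn and are standard in approximation theory \cite{DHM}. To our knowledge they have not been computed for the outputs of a noisy channel.

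Section \ref{sec:IG} collects the tools, and Section \ref{sec:width} defines the width. Section \ref{sec:classical} treats classical channels and Section \ref{sec:quantum} treats quantum channels. Section \ref{sec:conclusion} lists what remains open. The proofs of the auxiliary lemmas are in Section \ref{sec:app}.

\section{Information Geometry}\label{sec:IG}

All Hilbert spaces are finite-dimensional, and logarithms are natural. We write $a_+=\max\{a,0\}$ and $\log^+a=(\log a)_+$. A state is a density matrix, and it is faithful if it is invertible. Probability distributions are identified with diagonal states. In the classical setting all states, including those of a model, are diagonal. The entropy and the divergence are
\[
H(p):=-\tr p\log p,\qquad D(p\|q):=\tr p(\log p-\log q).
\]
The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ are the trace, Hilbert--Schmidt and operator norms.

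We use the following standard facts \cite{Wilde}. The divergence is jointly convex. A bipartite state satisfies
\begin{equation}\label{eq:AL}
|H(p_{12})-H(p_1)|\le H(p_2).
\end{equation}
If $p,p'$ are states in dimension $d$ and $\varepsilon=\frac12\|p-p'\|_1$, then
\begin{equation}\label{eq:Fannes}
|H(p)-H(p')|\le\varepsilon\log d+h(\varepsilon),
\end{equation}
where $h\le\log2$ is the binary entropy.

\begin{defi}
An ensemble $(\pi_u,p_u)$ is a finite family of states $p_u$ with probabilities $\pi_u$. Its mean is $\bar p=\sum_u\pi_up_u$, and its Holevo information is
\[
\chi(\pi_u,p_u):=H(\bar p)-\sum_u\pi_uH(p_u).
\]
For a compact set $K$ of states, $\chi(K)$ is the supremum over the ensembles in $K$.
\end{defi}

The Holevo information is at most the logarithm of the number of states. For fixed probabilities it is a convex function of the family $(p_u)$. For every faithful $q$,
\begin{equation}\label{eq:compensation}
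\sum_u\pi_uD(p_u\|q)=\chi(\pi_u,p_u)+D(\bar p\|q).
\end{equation}
Together with the minimax theorem, (\ref{eq:compensation}) gives the familiar description of capacity as a radius.

\begin{theo}[see \cite{OPW}]\label{thm:radius}
For a compact set $K$ of states, $\chi(K)=\inf_q\max_{p\in K}D(p\|q)$, where $q$ ranges over the faithful states.
\end{theo}

For a faithful $q$, define a Euclidean norm on Hermitian matrices by $\|X\|_q^2:=\tr X^2q^{-1}$. Classically this is the Fisher metric at $q$.

\begin{lemm}\label{lem:chi}
If $\|p_u-p_v\|_q^2\le b$ for all $u,v$, then $\chi(\pi_u,p_u)\le\log(4+4b)$.
\end{lemm}

See Section \ref{app:chi} for the proof.

The Gaussian width of a bounded subset $K$ of a Euclidean space is $\gamma(K):=\Ex\sup_{x\in K}\langle\xi,x\rangle$, where $\xi$ is a standard Gaussian vector. The convex hull of $N$ vectors of norm at most $a$ has $\gamma^2\le2a^2\log N$. For Hermitian $d\times d$ matrices $X_\alpha$ and independent standard Gaussians $\xi_\alpha$, we have \cite[Theorem 4.6.1]{Tropp}
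\begin{equation}\label{eq:Tropp}
\Ex\,\lambda_{\max}\Bigl(\sum_\alpha\xi_\alpha X_\alpha\Bigr)\le\Bigl(2\Bigl\|\sum_\alpha X_\alpha^2\Bigr\|\log d\Bigr)^{1/2}.
\end{equation}
The next theorem is the $M^*$ estimate of Milman and of Pajor and Tomczak-Jaegermann, applied to $K-K$.

\begin{theo}[{\cite{PT}, \cite[Theorem 9.4.2]{Vershynin}}]\label{thm:Mstar}
For every such $K$ and every $k\ge1$, there is a linear map $F$ into $\R^k$ such that $x,x'\in K$ and $Fx=Fx'$ imply $|x-x'|^2\le c\,\gamma(K)^2/k$. The constant $c$ is absolute.
\end{theo}

Finally, a compact metric space has dimension at most $k$ if every open cover has a finite open refinement in which each point lies in at most $k+1$ sets. Compact subsets of $\R^k$ have this property, and it passes to closed subsets.

\begin{theo}[{\cite[Theorem VI.1]{HuW}}]\label{thm:unstable}
If a compact metric space has dimension less than $l$, then every continuous map from it to $\R^l$ is a uniform limit of continuous maps that vanish nowhere.
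\end{theo}

\section{Channel capacity and width}\label{sec:width}

For a classical channel $(\Omega_1,r(y|x),\Omega_2)$, write $r_x=r(\cdot|x)$ and $Pr=\sum_xP(x)r_x$. Its output set is the convex hull $M$ of the $r_x$, and $C=\chi(M)$. The output set of a quantum channel is likewise the set of images of all input states. In both cases $M$ is compact and convex. We write $M_n$ for the output set of $n$ parallel uses, with arbitrary correlated or entangled inputs.

\begin{defi}
Let $k\ge0$ be an integer. A $k$-dimensional model for $M$ consists of a compact metric space $\Theta$ of dimension at most $k$, a continuous family $(q_\theta)_{\theta\in\Theta}$ of faithful states, and a continuous map $f:M\to\Theta$, called the estimator. The width of $M$ is
\[
w_k(M):=\inf\ \max_{p\in M}D(p\|q_{f(p)}),
\]
where the infimum is over all $k$-dimensional models.
\end{defi}

The map $p\mapsto q_{f(p)}$ takes the place of the m-projection. Its continuity is essential, since a single curve can pass arbitrarily close to every state. The width is nonincreasing in $k$, and it bounds the longest distance (\ref{eq:longest}) from below.

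\begin{lemm}\label{lem:exp}
Let $E$ consist of the states $q_\theta\propto\exp(X_0+\sum_{i=1}^k\theta_iX_i)$, $\theta\in\R^k$, for Hermitian $X_0,\dots,X_k$. Then $L(M,E)\ge w_k(M)$.
\end{lemm}

To construct models we look for $k$ linear statistics of the input that leave little capacity once their values are fixed.

\begin{lemm}\label{lem:fibre}
Let $F$ be a linear map from the inputs of a classical or quantum channel to $\R^k$. Suppose that, for every input ensemble on which $F$ is constant, the output ensemble has Holevo information at most $R$. Then $w_k(M)\le R$.
\end{lemm}

Both lemmas are proved in Section \ref{app:models}.

For lower bounds we go backward from the model to $M$. The Backward m-step of \cite{Toyota} asks for an exact preimage under the m-projection. Here it is enough to move continuously from each point of the model to some far point of $M$, because Brouwer's theorem then supplies one place where this move is an exact preimage.

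\begin{lemm}[Backward step]\label{lem:backward}
Fix a model for $M$. For every continuous $s:\Theta\to M$ there are $p\in M$ and $\theta\in\Theta$ with $p=s(\theta)$ and $\theta=f(p)$.
\end{lemm}

\begin{proof}
The continuous map $s\circ f$ of the compact convex set $M$ into itself has a fixed point $p$. Put $\theta=f(p)$.
\end{proof}

\section{Width of a classical channel}\label{sec:classical}

We first show that a backward step can be assembled from $k+1$ far points at a time.

\begin{lemm}\label{lem:sparse}
Fix a $k$-dimensional model for $M$, and let $\Phi(p,q)$ be continuous in the faithful state $q$. Suppose that for each $\theta$ some $p\in M$ satisfies $\Phi(p,q_\theta)>R$. Then there is a convex combination $p=\sum_ia_ip_i$ of at most $k+1$ points of $M$ such that $\Phi(p_i,q_{f(p)})>R$ for all $i$.
\end{lemm}

\begin{proof}
The open sets $\{\theta:\Phi(p,q_\theta)>R\}$, $p\in M$, cover $\Theta$. Take a finite refinement $(U_i)$ in which each point lies in at most $k+1$ sets. Choose $p_i$ with $\Phi(p_i,q_\theta)>R$ on $U_i$, and a partition of unity $(\varphi_i)$ subordinate to $(U_i)$. Apply Lemma \ref{lem:backward} to $s(\theta)=\sum_i\varphi_i(\theta)p_i$, and keep the terms with $\varphi_i(\theta)>0$.
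\end{proof}

Take $\Phi=D$ and any $R<\chi(M)$, as Theorem \ref{thm:radius} allows. By (\ref{eq:compensation}), the resulting point satisfies $D(p\|q_{f(p)})\ge R-\log(k+1)$. Hence, for classical and quantum channels alike,
\begin{equation}\label{eq:capacitybound}
w_k(M)\ge\chi(M)-\log(k+1).
\end{equation}
In particular $w_0(M)=\chi(M)$. To obtain a bound that is nearly tight for every classical channel, we subtract $\log(k+1)$ before averaging.

\begin{defi}
For $t\ge1$, the truncated capacity of a classical channel is
\[
C_t:=\inf_q\max_{x}\Phi_t(r_x,q),\qquad \Phi_t(p,q):=\sum_yp(y)\log^+\frac{p(y)}{t\,q(y)},
\]
where $q$ ranges over the positive distributions on $\Omega_2$.
\end{defi}

Since $\Phi_t(p,q)$ is convex in $q$, this is a convex program.

\begin{theo}\label{thm:classical}
There is an absolute constant $c$ such that, for every finite classical channel with $N$ input letters and every $k\ge0$,
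\[
C_{k+1}-1\ \le\ w_k(M)\ \le\ C_{k+1}+4\log\log(3N)+c .
\]
\end{theo}

\begin{proof}
Put $t=k+1$. In this proof $c$ denotes absolute constants.

\emph{Lower bound.} Fix a model and $R<C_t$. Lemma \ref{lem:sparse} with $\Phi=\Phi_t$ gives $p=\sum_ia_ip_i$, with at most $t$ terms, such that $\Phi_t(p_i,q)>R$ for $q=q_{f(p)}$. We use the inequalities $\log^+z\le z/e$ and $\log^+(zz')\ge\log^+z-\log^+(1/z')$. They give
\begin{align*}
D(p\|q)&\ge\sum_yp(y)\log^+\frac{p(y)}{q(y)}-\frac1e
\ \ge\ \sum_ia_i\sum_yp_i(y)\log^+\frac{a_ip_i(y)}{q(y)}-\frac1e\\
&\ge\sum_ia_i\Bigl(\Phi_t(p_i,q)-\log^+\frac1{ta_i}\Bigr)-\frac1e\ \ge\ R-\frac2e .
\end{align*}

\emph{Upper bound.} Choose $q_0$ with $\max_x\Phi_t(r_x,q_0)\le C_t+1$, and put $J=\lceil\log 2N\rceil+1$. Then $J\le3\log(3N)$. If $k<4J$, the model consisting of $q_0$ alone suffices, because $D(r_x\|q_0)\le\Phi_t(r_x,q_0)+\log t$. Assume therefore that $k\ge4J$. The distribution $q=\frac12(q_0+N^{-1}\sum_xr_x)$ satisfies
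\[
r_x\le2Nq,\qquad\Phi_t(r_x,q)\le C_t+2 .
\]
For $\ell=0,\dots,J-1$, let $r_x^\ell$ be the restriction of $r_x$ to the set of $y$ with $\lceil\log^+(r_x(y)/q(y))\rceil=\ell$. Then $r_x=\sum_\ell r_x^\ell$ and $\|r_x^\ell\|_q^2\le e^\ell$. In the norm $\|\cdot\|_q$, the convex hull $K_\ell$ of the $r_x^\ell$ thus has $\gamma(K_\ell)^2\le2Je^\ell$.

Put $k'=\lfloor k/J\rfloor-1\ge t/(4J)$. Theorem \ref{thm:Mstar} gives a linear map $F_\ell$ into $\R^{k'}$ whose fibres in $K_\ell$ have squared diameter at most $cJ^2e^\ell/t$. (This estimate for convex hulls is due to Carl and Pajor \cite{CP}.) Let $m_\ell(P)$ be the total mass of $Pr^\ell=\sum_xP(x)r_x^\ell$, and define
\[
F(P):=\bigl(m_\ell(P),\,F_\ell(Pr^\ell)\bigr)_{0\le\ell<J}.
\]
This linear map has $J(k'+1)\le k$ components.

Let $F$ be constant on an input ensemble $(\pi_u,P_u)$, and let $m_\ell$ be the common masses. Omit the levels with $m_\ell=0$. Then $P_ur=\sum_\ell m_\ell\,p_{u,\ell}$ with $p_{u,\ell}=P_ur^\ell/m_\ell$. Convexity of the Holevo information and Lemma \ref{lem:chi} give
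\begin{align*}
\chi(\pi_u,P_ur)&\le\sum_\ell m_\ell\log\Bigl(4+\frac{cJ^2e^\ell}{t\,m_\ell^2}\Bigr)\\
&\le c+2\log J+2\sum_\ell m_\ell\log\frac1{m_\ell}+\sum_\ell m_\ell(\ell-\log t)_+ .
\end{align*}
The first sum in the last line is at most $\log J$. By the definition of the levels, the second is at most $\max_x\Phi_t(r_x,q)+1\le C_t+3$. Lemma \ref{lem:fibre} completes the proof.
\end{proof}

For memoryless channels the convex program can be evaluated.

\begin{theo}\label{thm:memoryless}
Fix a discrete memoryless channel of capacity $C$. Then, uniformly in $k$,
\[
w_k(M_n)=\bigl(nC-\log(k+1)\bigr)_++O(\sqrt n).
\]
Let $k=\lfloor e^{n\kappa}\rfloor$ with $\kappa\ge0$ fixed. If $\kappa<C$, then $w_k(M_n)=n(C-\kappa)+O(\log n)$. If $\kappa>C$, then $w_k(M_n)\to0$ exponentially fast. Consequently, for every $\varepsilon>0$,
\[
\lim_{n\to\infty}\frac1n\log\min\{k\ge1:\ w_k(M_n)\le\varepsilon\}=C .
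\]
\end{theo}

\begin{proof}
The lower bounds follow from (\ref{eq:capacitybound}) and $\chi(M_n)=nC$.

Discard the output letters that never occur. The capacity-achieving output distribution $q_*$ is then positive, and $D(r_x\|q_*)\le C$ for every letter $x$. Put $q=q_*^{\otimes n}$. For an input word $\mathbf x$ and a random output $\mathbf y\sim r_{\mathbf x}$, the variable $Z=\log(r_{\mathbf x}(\mathbf y)/q(\mathbf y))$ is a sum of $n$ independent, uniformly bounded terms. Its mean is at most $nC$, and its variance is at most $vn$ for a constant $v$. With $z=nC-\log t$,
\[
\Phi_t(r_{\mathbf x},q)=\Ex(Z-\log t)_+\le\Ex(Z-\Ex Z+z)_+\le\tfrac12\bigl(z+\sqrt{z^2+vn}\bigr).
\]
The right side is $z_++O(\sqrt n)$ in general, and $z_++O(1)$ when $|z|$ is of order $n$. Theorem \ref{thm:classical}, with $N=|\Omega_1|^n$, gives the first two upper bounds.

Now let $\kappa=C+2\delta$ with $\delta>0$. Let $\tilde r_{\mathbf x}$ be the restriction of $r_{\mathbf x}$ to $\{Z\le n(C+\delta)\}$. By Hoeffding's inequality the discarded mass is exponentially small, uniformly in $\mathbf x$. Also $\|\tilde r_{\mathbf x}\|_q^2\le e^{n(C+\delta)}$. Theorem \ref{thm:Mstar} gives $k$ linear statistics such that two inputs with equal statistics satisfy
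\[
\|P\tilde r-P'\tilde r\|_1^2\le\|P\tilde r-P'\tilde r\|_q^2=O(ne^{-n\delta}).
\]
The outputs of an ensemble with constant statistics are therefore exponentially close to their mean. By (\ref{eq:Fannes}) their Holevo information is exponentially small, and Lemma \ref{lem:fibre} applies.
\end{proof}

\section{Width of a quantum channel}\label{sec:quantum}

A quantum channel $\Lambda$ and its complementary channel $\Lambda^c$ are given by an isometry $V:A\to B\otimes B'$ through
\[
\Lambda(\rho)=\tr_{B'}V\rho V^\dagger,\qquad\Lambda^c(\rho)=\tr_BV\rho V^\dagger .
\]
Put $d=\dim A$. The coherent information and the mutual information are
\[
I_c(\rho):=H(\Lambda\rho)-H(\Lambda^c\rho),\qquad I(\rho):=H(\rho)+I_c(\rho).
\]
The classical capacity is $C=\lim_n\chi(M_n)/n$, and the entanglement-assisted capacity is $C_E=\max_\rho I(\rho)$ \cite{BSST,Wilde}.

The channel is \emph{degradable} if $\Lambda^c=\mathcal D\circ\Lambda$ for some channel $\mathcal D$. Its tensor powers are then degradable too. In this case $I_c$ is a conditional entropy that vanishes on pure inputs, so it is concave, nonnegative and subadditive over the uses of the channel. The quantum capacity is then $Q=\max_\rho I_c(\rho)$ \cite{DS,Wilde}.

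For $\kappa>0$, let $\underline w(\kappa)$ and $\overline w(\kappa)$ be the lower and upper limits of $\frac1nw_{\lfloor e^{n\kappa}\rfloor}(M_n)$. We write $w(\kappa)$ when they agree. Define
\[
G(\kappa):=\max_\rho\ \min\{I_c(\rho),\ I(\rho)-\kappa\}.
\]

\begin{theo}\label{thm:quantum}
For every finite-dimensional quantum channel and every $\kappa>0$,
\begin{equation}\label{eq:general}
\max\{0,\ C-\kappa,\ G(\kappa)\}\ \le\ \underline w(\kappa)\ \le\ \overline w(\kappa)\ \le\ (C_E-\kappa)_+ .
\end{equation}
If the channel is degradable, then also
\begin{equation}\label{eq:degradable}
\overline w(\kappa)\le\max\{0,\ \log d-\kappa,\ G(\kappa)\}.
\end{equation}
\end{theo}

A channel is \emph{classical-quantum} if $\Lambda(\rho)=\sum_x\langle x|\rho|x\rangle\,p_x$ for an orthonormal basis $(|x\rangle)$ and states $p_x$. It is a \emph{dephasing channel} if $V|x\rangle=|x\rangle\otimes|e_x\rangle$ for arbitrary unit vectors $e_x$.

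\begin{coro}\label{cor:quantum}
The limit $w(\kappa)$ exists in each of the following cases.
\begin{enumerate}
\item For a classical-quantum channel, $w(\kappa)=(C-\kappa)_+$ for all $\kappa>0$.
\item For a dephasing channel, $w(\kappa)=\max\{0,\log d-\kappa,G(\kappa)\}$ for all $\kappa>0$.
\item For a degradable channel, $w(\kappa)=G(\kappa)_+$ whenever $\kappa\ge\log d-I_c(\one/d)$.
\item For any channel, $w(\kappa)=(C_E-\kappa)_+$ whenever $\kappa\ge H(\rho_*)$ for a maximizer $\rho_*$ of $I$. In particular this holds for $\kappa\ge\log d$.
\end{enumerate}
\end{coro}

\begin{proof}
For a classical-quantum channel, data processing gives $I(\rho)\le\chi(\langle x|\rho|x\rangle,p_x)$, so $C_E\le C$. A dephasing channel has $C=\log d$, and it is degradable because $\Lambda^c=\Lambda^c\circ\Lambda$. In case 3, the input $\one/d$ shows that $G(\kappa)\ge\log d-\kappa$. In case 4, $I_c(\rho_*)=C_E-H(\rho_*)\ge C_E-\kappa$, so $G(\kappa)\ge C_E-\kappa$. In each case the bounds of Theorem \ref{thm:quantum} meet.
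\end{proof}

For the qubit channel that flips the phase with probability $\varepsilon$, concavity and Pauli covariance show that $\one/2$ maximizes both $I_c$ and $I$. Hence $C=\log2$, $Q=\log2-h(\varepsilon)$ and $C_E=C+Q$, and case 2 gives (\ref{eq:three}). For the erasure channel with erasure probability $\varepsilon\le\frac12$, which is degradable with $I_c(\rho)=(1-2\varepsilon)H(\rho)$, case 3 gives
\[
w(\kappa)=\bigl(\min\{Q,\,C_E-\kappa\}\bigr)_+\qquad(\kappa\ge2\varepsilon\log d).
\]

\subsection{Lower bound}

The backward step of Lemma \ref{lem:sparse} mixes $k+1$ far points, at a cost of $\log(k+1)$. For a quantum channel we superpose them instead. The following lemma makes this possible. Counting positive eigenvalues in this way is a standard device in the topology of systems of quadratic forms \cite{AgL}.

\begin{lemm}\label{lem:selection}
Let $\Theta$ be a compact metric space of dimension at most $k$. Let $X(\theta)$ be a continuous family of Hermitian matrices, each with more than $k/2$ positive eigenvalues. Then there is a continuous unit vector $v(\theta)$ with $\langle v(\theta)|X(\theta)|v(\theta)\rangle>0$ for all $\theta$.
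\end{lemm}

See Section \ref{app:selection} for the proof.

\begin{theo}\label{thm:coherent}
For every quantum channel, every input state $\rho$ and every $k\ge0$,
\[
w_k(M)\ge I_c(\rho)-\log\bigl(2+k\|\rho\|\bigr)-\tfrac12 .
\]
\end{theo}

\begin{proof}
Fix a $k$-dimensional model, and let $A_0$ be the support of $\rho$. If $\sigma$ is a state on $A_0$, then $\Lambda^c\sigma$ is supported in the support of $\Lambda^c\rho$. We can therefore define a Hermitian operator $T(\theta)$ on $A_0$, continuous in $\theta$, by
\[
\tr\sigma T(\theta)=\tr(\Lambda^c\sigma)\log\Lambda^c\rho-\tr(\Lambda\sigma)\log q_\theta .
\]
By (\ref{eq:AL}), $H(\Lambda\sigma)\le H(\sigma)+H(\Lambda^c\sigma)$. Together with the nonnegativity of the divergence, this gives
\begin{equation}\label{eq:linearize}
D(\Lambda\sigma\|q_\theta)\ge\tr\sigma T(\theta)-H(\sigma),\qquad \tr\rho\,T(\theta)\ge I_c(\rho).
\end{equation}

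Let $\mathcal N=\operatorname{diag}(0,1,\dots,k)$ on $\mathbb C^{k+1}$. Put $\beta=1/(1+k\|\rho\|)$ and $R=I_c(\rho)-\frac12$, and consider
\[
X(\theta):=T(\theta)\otimes\one-\beta\,\one\otimes\mathcal N-R\,\one\qquad\text{on }A_0\otimes\mathbb C^{k+1}.
\]
We claim that $X(\theta)$ has more than $k/2$ positive eigenvalues. Let $\tau_j$ and $e_j$ be the eigenvalues and orthonormal eigenvectors of $T(\theta)$. Let $n_j$ be the number of $i\in\{0,\dots,k\}$ with $\tau_j-\beta i>R$. If the claim fails, then $\sum_jn_j\le k/2$. In particular $n_j\le k$, so $\tau_j\le R+\beta n_j$ for every $j$. Hence
\[
\tr\rho\,T(\theta)=\sum_j\langle e_j|\rho|e_j\rangle\tau_j\le R+\tfrac12\beta k\|\rho\|<I_c(\rho),
\]
which contradicts (\ref{eq:linearize}).

Take $v(\theta)$ from Lemma \ref{lem:selection}, and let $\sigma_\theta$ and $\sigma'_\theta$ be its marginals on $A_0$ and $\mathbb C^{k+1}$. Then $\tr\sigma_\theta T(\theta)>R+\beta\tr\sigma'_\theta\mathcal N$. Comparing $\sigma'_\theta$ with the state proportional to $e^{-\beta\mathcal N}$ gives
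\[
H(\sigma_\theta)=H(\sigma'_\theta)\le\beta\tr\sigma'_\theta\mathcal N+\log\tr e^{-\beta\mathcal N}\le\beta\tr\sigma'_\theta\mathcal N+\log(1+1/\beta).
\]
By (\ref{eq:linearize}), $D(\Lambda\sigma_\theta\|q_\theta)\ge R-\log(2+k\|\rho\|)$ for every $\theta$. Now apply Lemma \ref{lem:backward} to $s(\theta)=\Lambda\sigma_\theta$.
\end{proof}

\begin{proof}[Proof of the lower bound in (\ref{eq:general})]
The bound $C-\kappa$ follows from (\ref{eq:capacitybound}). Fix $\rho$ and $\delta>0$. Let $\rho_n$ be obtained from $\rho^{\otimes n}$ by deleting the eigenvalues larger than $e^{-n(H(\rho)-\delta)}$ and normalizing. By the law of large numbers, $\|\rho_n-\rho^{\otimes n}\|_1\to0$ and $\|\rho_n\|\le2e^{-n(H(\rho)-\delta)}$ for large $n$. By (\ref{eq:Fannes}), the coherent information of $\rho_n$ through $\Lambda^{\otimes n}$ is $nI_c(\rho)+o(n)$. Apply Theorem \ref{thm:coherent} and let $\delta\to0$. This gives
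\[
\underline w(\kappa)\ge I_c(\rho)-(\kappa-H(\rho))_+=\min\{I_c(\rho),I(\rho)-\kappa\}.\qedhere
\]
\end{proof}

\subsection{Upper bounds}

For a state $\sigma$ on $A^{\otimes m}$, let $\sigma^{(1)}$ be the average of its one-site marginals. Let $\sigma^{(2)}$ be the average of its marginals on ordered pairs of distinct sites. The distance $\|\sigma^{(2)}-\rho\otimes\rho\|_1$ measures how well $\sigma$ resembles an input of type $\rho$. We first find good statistics for one type. Here $n$ is large, and $c$ denotes constants that depend only on the channel.

\begin{lemm}\label{lem:type}
Let $n/2\le m\le n$ and $k\ge1$, and let $\rho\ge\one/(nd)$ be a state on $A$. There is a linear map $F$ from the Hermitian operators on $A^{\otimes m}$ to $\R^k$ with the following property. If $F$ is constant on an ensemble $(\pi_u,\sigma_u)$ with mean $\sigma$, and $\eta=\|\sigma^{(2)}-\rho\otimes\rho\|_1$, then
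\[
\chi(\pi_u,\Lambda^{\otimes m}\sigma_u)\le\bigl(nI(\rho)-\log k\bigr)_++cn\Bigl(\frac1{\log n}+\sqrt\eta\,\log^2n\Bigr).
\]
\end{lemm}

To split an arbitrary input into types, we measure a few random sites, as in de Finetti arguments. Fix an informationally complete measurement $(O_j)_{j=1}^{d^2}$ on $A$, and put $m=n-\lceil\sqrt n\,\rceil$. Let $\mathcal A$ be the set of pairs $a=(S,(j_i)_{i\in S})$, where $S$ is a set of $n-m$ sites and the $j_i$ are outcomes. Then $|\mathcal A|=e^{o(n)}$. Define
\[
\Gamma_a(\sigma):=\binom nm^{-1}\tr_S\Bigl[\Bigl(\bigotimes_{i\in S}O_{j_i}\otimes\one\Bigr)\sigma\Bigr].
\]
For a state $\sigma$ on $A^{\otimes n}$, the numbers $\lambda_a=\tr\Gamma_a(\sigma)$ are probabilities, and $\sigma_a=\Gamma_a(\sigma)/\lambda_a$ is a state on $A^{\otimes m}$. Terms with $\lambda_a=0$ are omitted.

\begin{lemm}\label{lem:sampling}
There are states $\rho_a\ge\one/(nd)$, $a\in\mathcal A$, such that every state $\sigma$ on $A^{\otimes n}$ satisfies
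\[
\sum_a\lambda_a\bigl\|\sigma_a^{(2)}-\rho_a\otimes\rho_a\bigr\|_1\le cn^{-1/4}.
\]
\end{lemm}

These two lemmas are proved in Sections \ref{app:type} and \ref{app:sampling}. The plateau in (\ref{eq:three}) comes from applying Lemma \ref{lem:type} to the complementary channel as well.

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:quantum}]
Let $k=\lfloor e^{n\kappa}\rfloor$ and $k'=\lfloor k/(3|\mathcal A|)\rfloor=e^{n\kappa-o(n)}$. Let $F_a$ and $F_a^c$ be the maps into $\R^{k'}$ that Lemma \ref{lem:type} gives for $\rho_a$ and the channels $\Lambda$ and $\Lambda^c$. The linear map
\[
F(\sigma):=\bigl(\tr\Gamma_a(\sigma),\ F_a\Gamma_a(\sigma),\ F_a^c\Gamma_a(\sigma)\bigr)_{a\in\mathcal A}
\]
has at most $k$ components.

Let $F$ be constant on an ensemble $(\pi_u,\sigma_u)$ with mean $\sigma$. Then $\lambda_a$ does not depend on $u$. Moreover, $F_a$ and $F_a^c$ are constant on the ensemble $(\pi_u,\sigma_{u,a})$, whose mean is $\sigma_a$. Let $\chi_a$ and $\chi_a^c$ be the Holevo informations of its images under $\Lambda^{\otimes m}$ and $(\Lambda^c)^{\otimes m}$.

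By (\ref{eq:AL}), discarding the outputs at the sites in $S$ changes the Holevo information by at most $c\sqrt n$. The state $\tr_S\sigma_u$ is a mixture of the $\sigma_{u,a}$ that belong to $S$, with weights independent of $u$. Using convexity and averaging over $S$, we obtain
\begin{equation}\label{eq:split}
\chi(\pi_u,\Lambda^{\otimes n}\sigma_u)\le\sum_a\lambda_a\chi_a+c\sqrt n .
\end{equation}

Below, $\epsilon_a$ denotes nonnegative errors such that $\sum_a\lambda_a\epsilon_a\to0$, uniformly over the ensembles. The mutual information of $\Lambda^c$ at $\rho$ is $H(\rho)-I_c(\rho)$. Lemmas \ref{lem:type} and \ref{lem:sampling} therefore give
\begin{align}
\chi_a/n&\le\bigl(I(\rho_a)-\kappa\bigr)_++\epsilon_a,\label{eq:B}\\
\chi_a^c/n&\le\bigl(H(\rho_a)-I_c(\rho_a)-\kappa\bigr)_++\epsilon_a.\label{eq:Bprime}
\end{align}
Now (\ref{eq:split}), (\ref{eq:B}) and Lemma \ref{lem:fibre} prove the upper bound in (\ref{eq:general}).

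Suppose that $\Lambda$ is degradable, and write $I_c^{m}$ for the coherent information of $\Lambda^{\otimes m}$. Nonnegativity, subadditivity and concavity give
\[
\chi_a-\chi_a^c=I_c^{m}(\sigma_a)-\sum_u\pi_uI_c^{m}(\sigma_{u,a})\le mI_c(\sigma_a^{(1)})\le n\bigl(I_c(\rho_a)+\epsilon_a\bigr).
\]
The last step uses Lemma \ref{lem:sampling} and the uniform continuity of $I_c$. Combining this with (\ref{eq:B}) and (\ref{eq:Bprime}), we find
\begin{align*}
\chi_a/n&\le\min\Bigl\{\bigl(I(\rho_a)-\kappa\bigr)_+,\ \max\{I_c(\rho_a),H(\rho_a)-\kappa\}\Bigr\}+\epsilon_a\\
&\le\max\{0,\ \log d-\kappa,\ G(\kappa)\}+\epsilon_a .
\end{align*}
Then (\ref{eq:split}) and Lemma \ref{lem:fibre} prove (\ref{eq:degradable}).
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

We have determined how the shortest achievable longest distance depends on the dimension of the model. The answer holds up to a doubly logarithmic error for every finite classical channel, and asymptotically for the quantum channels and rates of Corollary \ref{cor:quantum}. The lower bounds come from a continuous backward step. The upper bounds come from linear statistics whose fibres have small capacity.

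Two questions remain. First, we have not determined $w(\kappa)$ for all quantum channels at small rates. The erasure channel with $0<\varepsilon\le\frac12$ and $\kappa<2\varepsilon\log d$ is a simple case that our bounds leave open. Second, our lower bounds apply to exponential families by Lemma \ref{lem:exp}, but the models that attain them are built from random projections and partitions of unity. We do not know whether exponential families, or efficiently computable models, attain the same rates for noisy channels.

\section{Appendices}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:chi}}\label{app:chi}

Fix a member $p_0$ of the ensemble and put $\tau=(p_0+q)/2$. From $p_0\le2\tau$ we get $p_0^{1/2}\tau^{-1}p_0^{1/2}\le2\,\one$, and hence $\|p_0\|_\tau^2\le2$. From $\tau^{-1}\le2q^{-1}$ we get $\|p_u-p_0\|_\tau^2\le2b$. Thus $\|p_u\|_\tau^2\le4+4b$. Jensen's inequality, applied in the eigenbases of $p_u$ and $\tau$, gives $D(p_u\|\tau)\le\log\tr p_u^2\tau^{-1}$. The claim follows from (\ref{eq:compensation}). \qed

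\subsection{Proofs of Lemmas \ref{lem:exp} and \ref{lem:fibre}}\label{app:models}

\emph{Lemma \ref{lem:exp}.} Let $\varepsilon>0$. Cover $M$ by finitely many open sets $U_i$ with parameters $\theta^{(i)}$ such that $D(p\|q_{\theta^{(i)}})<L(M,E)+\varepsilon$ on $U_i$. For a subordinate partition of unity $(\varphi_i)$, put $f(p)=\sum_i\varphi_i(p)\theta^{(i)}$ and $\Theta=f(M)$. Since $D(p\|q_\theta)$ is convex in $\theta$, we have $D(p\|q_{f(p)})<L(M,E)+\varepsilon$ on $M$. \qed

\medskip
\emph{Lemma \ref{lem:fibre}.} Write $\Lambda$ for the channel, classical or quantum, and let $\varepsilon>0$. Cover $M$ by finitely many open trace-norm balls of radius $\delta$ with centres $\Lambda\sigma_i$. For a subordinate partition of unity, the input $\sigma(p)=\sum_i\varphi_i(p)\sigma_i$ is continuous in $p$ and satisfies $\|\Lambda\sigma(p)-p\|_1\le\delta$. Put $f(p)=F(\sigma(p))$ and $\Theta=f(M)\subset\R^k$.

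If an ensemble $(\pi_u,p_u)$ lies in one fibre of $f$, then $F$ is constant on the $\sigma(p_u)$. By (\ref{eq:Fannes}), for small $\delta$ every fibre satisfies $\chi(f^{-1}(\theta))<R+\varepsilon$. For a faithful $q$, let
\[
U_q:=\Theta\setminus f\bigl(\{p\in M:D(p\|q)\ge R+\varepsilon\}\bigr).
\]
These sets are open, and they cover $\Theta$ by Theorem \ref{thm:radius}. Take a finite subcover $(U_{q_i})$ and a subordinate partition of unity $(\psi_i)$, and put $q_\theta=\sum_i\psi_i(\theta)q_i$. Convexity of the divergence gives $D(p\|q_{f(p)})<R+\varepsilon$ on $M$. \qed

\subsection{Proof of Lemma \ref{lem:selection}}\label{app:selection}

Let $\mathcal H$ be the space on which the matrices act, and let $X_+(\theta)$ be the positive part of $X(\theta)$. It is continuous in $\theta$. It suffices to find a continuous $u:\Theta\to\mathcal H$ such that $X_+(\theta)u(\theta)$ never vanishes. Indeed, this vector lies in the positive spectral subspace of $X(\theta)$, and we can normalize it.

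Each point of $\Theta$ has a closed neighbourhood $U$ and a subspace $\mathcal L\subset\mathcal H$ of complex dimension $\lfloor k/2\rfloor+1$ such that $X(\theta)$ is positive definite on $\mathcal L$ for all $\theta\in U$. Let $P$ be the orthogonal projection onto $\mathcal L$. Since $X_+\ge X$, the operator $PX_+(\theta)P$ is invertible on $\mathcal L$ for $\theta\in U$.

The maps $u$ for which $PX_+u$ has no zero on $U$ form an open set in the uniform norm. This set is also dense. To see this, fix $u$. The real dimension of $\mathcal L$ exceeds $k$, so Theorem \ref{thm:unstable} gives a nowhere vanishing $z:U\to\mathcal L$ arbitrarily close to $PX_+u$. By Tietze's theorem, $(PX_+P)^{-1}(z-PX_+u)$ extends to a uniformly small map $u'$ on $\Theta$. Then $PX_+(u+u')=z$ on $U$.

Finitely many such sets $U$ cover $\Theta$. Any $u$ in the intersection of the corresponding open dense sets is as required. \qed

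\subsection{Proof of Lemma \ref{lem:type}}\label{app:type}

We truncate the channel by three typical projections, a device familiar from the quantum reverse Shannon theorem \cite{QRST}. We then estimate a Gaussian width, as is done for identification in \cite{Singh1,Singh2}.

By shrinking $B$ and $B'$, we may assume that $\Lambda(\one)$ and $\Lambda^c(\one)$ are invertible. Put $\rho_A=\rho$, $\rho_B=\Lambda\rho$ and $\rho_{B'}=\Lambda^c\rho$. Their logarithms have norm at most $c\log n$. Write $H_A,H_B,H_{B'}$ for their entropies, and put $\delta=1/\log n$. Define the spectral projections
\begin{gather*}
P_A=\{\rho_A^{\otimes m}\ge e^{-m(H_A+\delta)}\},\qquad
P_B=\{\rho_B^{\otimes m}\ge e^{-m(H_B+\delta)}\},\\
P_{B'}=\{\rho_{B'}^{\otimes m}\le e^{-m(H_{B'}-\delta)}\}.
\end{gather*}
Then $1\le\tr P_B\le e^{m(H_B+\delta)}$. Let $W=(P_B\otimes P_{B'})V^{\otimes m}P_A$ and $\tilde\Lambda(X)=\tr_{B'}WXW^\dagger$, where the partial trace is over all $m$ copies.

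\emph{Step 1: the statistics.} Since $P_A\le e^{m(H_A+\delta)}\rho^{\otimes m}$,
\[
\tr_BWW^\dagger\le P_{B'}\,(\Lambda^c)^{\otimes m}(P_A)\,P_{B'}\le\mu\one,\qquad\mu:=e^{m(H_A-H_{B'}+2\delta)} .
\]
An eigenbasis $(e_i)$ of $\tr_BWW^\dagger$ gives Kraus operators $W_i=(\one\otimes\langle e_i|)W$ of $\tilde\Lambda$. They satisfy $\tr W_iW_j^\dagger=0$ for $i\ne j$, and $\tr W_iW_i^\dagger\le\mu$. Let $(Y_\alpha)$ be a Hilbert--Schmidt orthonormal basis of the Hermitian operators on the range of $P_B$. For every operator $X$ on that range, $\sum_\alpha Y_\alpha XY_\alpha=(\tr X)P_B$. Hence the adjoint map $\tilde\Lambda^*$ satisfies
\[
\sum_\alpha\tilde\Lambda^*(Y_\alpha)^2=\sum_{i,j}\tr(W_iW_j^\dagger)\,W_i^\dagger W_j\le\mu\,W^\dagger W\le\mu\one .
\]
Let $K$ be the image of the states under $\tilde\Lambda$. In the Hilbert--Schmidt norm, $\gamma(K)=\Ex\,\lambda_{\max}(\sum_\alpha\xi_\alpha\tilde\Lambda^*(Y_\alpha))$. So (\ref{eq:Tropp}) gives $\gamma(K)^2\le2\mu m\log d$. Let $F$ be $\tilde\Lambda$ followed by the map of Theorem \ref{thm:Mstar}. If $F$ is constant on the $\sigma_u$, then
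\begin{equation}\label{eq:HS}
\|\tilde\Lambda\sigma_u-\tilde\Lambda\sigma_v\|_2^2\le cm\mu/k .
\end{equation}

\emph{Step 2: the truncated channel.} Put $q=P_B/\tr P_B$ and, for a state $\tau$, put $\hat\Lambda\tau=\tilde\Lambda\tau+(1-\tr\tilde\Lambda\tau)q$. This is a state on the range of $P_B$. On that range, $\hat\Lambda\sigma_u-\hat\Lambda\sigma_v$ is the traceless part of $\tilde\Lambda\sigma_u-\tilde\Lambda\sigma_v$, so it also satisfies (\ref{eq:HS}). Since $\|X\|_q^2=(\tr P_B)\|X\|_2^2$ there, Lemma \ref{lem:chi} gives
\begin{equation}\label{eq:truncated}
\chi(\pi_u,\hat\Lambda\sigma_u)\le\log\Bigl(4+\frac{cm\,e^{m(I(\rho)+3\delta)}}k\Bigr)\le\bigl(nI(\rho)-\log k\bigr)_++\frac{cn}{\log n}.
\end{equation}

\emph{Step 3: the truncation error.} For a state $\tau$ on $A^{\otimes m}$, put
\[
\zeta(\tau):=\tr\tau(\one-P_A)+\tr(\Lambda^{\otimes m}\tau)(\one-P_B)+\tr\bigl((\Lambda^c)^{\otimes m}\tau\bigr)(\one-P_{B'}).
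\]
The images of a purification of $\tau$ under $V^{\otimes m}$ and $W$ are at distance at most $\sqrt{2\zeta(\tau)}$. Hence $\|\Lambda^{\otimes m}\tau-\tilde\Lambda\tau\|_1\le2\sqrt{2\zeta(\tau)}$, and $\|\Lambda^{\otimes m}\tau-\hat\Lambda\tau\|_1$ is at most twice as large. Since $\zeta$ is affine, (\ref{eq:Fannes}) and the concavity of the square root give
\begin{equation}\label{eq:error}
\chi(\pi_u,\Lambda^{\otimes m}\sigma_u)\le\chi(\pi_u,\hat\Lambda\sigma_u)+cn\sqrt{\zeta(\sigma)}+c .
\end{equation}

It remains to bound $\zeta(\sigma)$. Let $X=-\log\rho-H_A\one$, and let $\bar X$ be the average of its copies on the $m$ sites. Since $\tr\rho X=0$,
\[
\tr\sigma\bar X^2\le\bigl|\tr\sigma^{(2)}(X\otimes X)\bigr|+\|X\|^2/m\le\|X\|^2(\eta+1/m).
\]
By Chebyshev's inequality, the first term of $\zeta(\sigma)$ is at most $c(\eta+1/m)\log^4n$. The same argument bounds the other two terms, because $\Lambda^{\otimes2}$ and $(\Lambda^c)^{\otimes2}$ do not increase the trace distance between $\sigma^{(2)}$ and $\rho\otimes\rho$. Substituting into (\ref{eq:error}) and using (\ref{eq:truncated}) proves the lemma. \qed

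\subsection{Proof of Lemma \ref{lem:sampling}}\label{app:sampling}

By informational completeness there are Hermitian matrices $R_j$ with $X=\sum_j\tr(O_jX)R_j$ for all $X$. For $a=(S,(j_i)_{i\in S})$, let $\bar R_a$ be the average of the $R_{j_i}$ over $i\in S$. Let $\hat\rho_a$ be a state nearest to $\bar R_a$ in trace norm, and put
\[
\rho_a=(1-1/n)\hat\rho_a+\one/(nd).
\]

Measure all $n$ sites of $\sigma$, and choose $S$ uniformly and independently of the outcomes. Then $a$ has distribution $(\lambda_a)$. Let $R'$ be the average of the $R_{j_i}$ over $i\notin S$. Given all the outcomes, $\bar R_a$ is the mean of a sample of size $\lceil\sqrt n\,\rceil$ drawn without replacement from a bounded population. The difference $\bar R_a-R'$ is $n/m$ times the deviation of $\bar R_a$ from the population mean. The variance bound for such a sample gives
\[
\sum_a\lambda_a\Delta_a\le cn^{-1/4},\qquad \Delta_a:=\Ex\bigl[\|\bar R_a-R'\|_1\,\big|\,a\bigr].
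\]

Given $a$, the remaining outcomes are distributed as those of a measurement of $\sigma_a$. Therefore
\[
\sigma_a^{(1)}=\Ex[R'\,|\,a],\qquad\bigl\|\sigma_a^{(2)}-\Ex[R'\otimes R'\,|\,a]\bigr\|_1\le c/m .
\]
Since $\sigma_a^{(1)}$ is a state, $\|\hat\rho_a-\bar R_a\|_1\le\|\sigma_a^{(1)}-\bar R_a\|_1\le\Delta_a$. Thus both $\sigma_a^{(2)}$ and $\rho_a\otimes\rho_a$ are within $c(\Delta_a+1/m)$ of $\bar R_a\otimes\bar R_a$. Averaging over $a$ completes the proof. \qed

\end{document}
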